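\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{specialcase}{Theorem 1 (special case)}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vocab}{\textbf}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\guar}{guar}
\DeclareMathOperator{\adv}{adv}

\title{No Free Lunch Theorems for Agents Evaluated in Small Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Garg, and Kleinberg showed that calibration alone cannot make collaboration safe in binary classification, and they pointed to independence and joint data as remedies. We ask how much joint data is needed. A designer knows the exact distribution of the label and the predictions on each of several teams, and maximizes worst-case accuracy. Our main result concerns \emph{juries}: the label is uniform, and within every team the agents' binary votes are independent noisy copies of it. For any family of teams of size at most $k$, we prove a threshold in the agents' advantage over guessing. Below it, every optimal deterministic strategy ignores all but $k2^{k-1}$ agents. Above it by a factor depending only on $k$, a deterministic strategy guarantees $99\%$ accuracy. For equally accurate jurors evaluated in pairs, the Lov\'asz number gives the threshold for beating a single agent deterministically, up to constants. A cut parameter gives the exact threshold for randomized strategies, which is quadratically smaller. Finally, for arbitrary finite-valued predictions, the conclusion that one must defer extends from agents to teams exactly when the family of teams is acyclic.
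\end{abstract}

\section{Introduction}

A hospital may have dozens of clinicians and models that can read the same scan. It will rarely have tested all of them on the same labeled cases. More often, one study compares a model with a radiologist, another compares two models, and a third looks at a small panel. The hospital would like to combine everyone's predictions and to know, from these studies, that doing so helps.

With no joint evidence, it cannot. \citet{pgk} call a way of combining calibrated predictions \emph{reliable} if it is never less accurate than the worst agent. They prove that a reliable deterministic strategy must follow one fixed agent whenever nobody is certain. They also identify two features of successful collaborations: independent predictions, and knowledge of how predictions and outcomes are jointly distributed.

This paper asks how far their impossibility extends when both features are granted in part. We let the designer know the exact joint distribution of the label and the predictions on each of a family of \emph{teams}. A strategy's \emph{guarantee} is its worst accuracy over all distributions that agree with these evaluations. For our main result, the evaluations look just as Condorcet would hope. The label is a fair coin, each agent casts a binary vote, and within every team the agents err independently of each other and of the label. We call this a \emph{jury}.

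\begin{specialcase}
For every $k$ there is $a_k>0$ with the following property. Suppose that a jury of $n$ agents, each of accuracy $(1+\gamma)/2$, is evaluated on every team of size $k$. If $n\le a_k/\gamma^2$, then every strategy with the best guarantee among deterministic strategies depends on at most $k2^{k-1}$ agents.
\end{specialcase}

If the whole jury were known to be independent, majority vote would improve steadily over this range, with an advantage of order $\gamma\sqrt n$. Evaluations in small teams certify none of that growth for deterministic strategies. The best advantage stays at $O_k(\gamma)$ until $n$ is of order $1/\gamma^2$, where a variance bound already makes majority vote accurate. The full Theorem~\ref{thm:main} shows that this jump occurs for \emph{every} family of teams of bounded size, and for agents of unequal accuracy.

Two further results complete the picture. Theorem~\ref{thm:pairs} locates the threshold for equally accurate jurors evaluated in pairs, and shows that randomization changes it. With all pairs evaluated, a deterministic strategy needs $\Theta(1/\gamma^2)$ agents to be sure of beating a single one, while a randomized strategy needs $\Theta(1/\gamma)$. Theorem~\ref{thm:acyclic} drops the jury assumption. For finite-valued predictions, it shows that all optimal guarantees come from deferring to teams if and only if the teams form an acyclic hypergraph. The theorem of \citet{pgk} follows from the case of one-agent teams.

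To prove Theorem~\ref{thm:main}, we use linear programming duality to express a guarantee through two polynomials of degree $k$, one below the strategy and one above it. The gap between them is the price of the unknown dependence among agents. When the jury is weak, a useful strategy must have a small gap, so by the Kindler--Safra theorem it is close to a strategy that uses few agents. We then show that any departure from this simpler strategy gains only a fraction of what it costs. This turns an approximate statement into an exact one. For the other side of the threshold, we show that if no strategy has a good guarantee, then the jury is weak in the same sense, up to a constant factor.

Section~\ref{sec:results} states the results, Section~\ref{sec:discussion} relates them to earlier work, and Section~\ref{sec:proofs} gives the proofs.

\section{No Free Lunch Theorems for Teams}\label{sec:results}

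A \vocab{collaboration setting} $S$ is a joint distribution of a label $Y\in\{0,1\}$ and predictions $P=(P_1,\dots,P_n)$, each of which is calibrated: $\Pr[Y=1\mid P_i]=P_i$. Throughout, $P_i$ has finite support $\Omega_i$. We write $\Omega=\prod_i\Omega_i$ and $P_T=(P_i)_{i\in T}$.

A \vocab{strategy} is a function $\CC:\Omega\to[0,1]$ giving the probability of outputting $1$. It is \vocab{deterministic} if its values lie in $\{0,1\}$. Its probability of outputting $Y$ is $\acc_\CC(S)$, and $\acc_i(S)$ is the accuracy of rounding $P_i$.

\begin{definition}
A \vocab{design} $\HH$ is a family of subsets of $[n]$, called \vocab{teams}, whose union is $[n]$. A setting $S'$ is \vocab{consistent} with $S$ if $(Y,P_T)$ has the same distribution in both for every $T\in\HH$. The \vocab{guarantee} of a strategy is
\[
\guar(\CC)=\min\{\acc_\CC(S'):S'\text{ is consistent with }S\}.
\]
The strategy is \vocab{reliable} if $\guar(\CC)\ge\min_i\acc_i(S)$. It \vocab{guarantees complementarity} if $\guar(\CC)>\max_i\acc_i(S)$.
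\end{definition}

A strategy is \vocab{optimal} if it maximizes the guarantee. An \vocab{optimal deterministic} strategy maximizes it among deterministic strategies. Strategies may be tailored to the evaluations, and they see all $n$ predictions when they are used.

\begin{definition}
For $\delta\in(0,1)^n$, the \vocab{jury} with advantages $\delta$ is the following setting. The label is uniform. Given $Y$, the votes $X_i\in\{-1,1\}$ are independent with means $(2Y-1)\delta_i$. Agent $i$ predicts $P_i=(1+\delta_iX_i)/2$.
\end{definition}

Each juror is calibrated and has accuracy $(1+\delta_i)/2$. A setting consistent with a jury need only be conditionally independent within each team. For juries we view strategies as functions of the votes.

To state the threshold, we measure how strongly the jury's signal shows up in statistics that the evaluations determine. A function is \vocab{local} if it has the form $\sum_{T\in\HH}f_T(x_T)$. Its expectation given the label is then the same in all consistent settings. For a function $R$ on $\{-1,1\}^n$ and $z\in[-1,1]^n$, let $R(z)$ be its expectation under independent votes with means $z$. This is the multilinear extension of $R$.

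\begin{definition}
The \vocab{strength} of a jury under $\HH$ is the smallest $s\ge2\max_i\delta_i$ such that
\begin{equation}\label{eq:strength}
R(t\delta)\le2R(0)\qquad\text{for all }|t|\le1/s\text{ and all local }R:\{-1,1\}^n\to[0,\infty).
\end{equation}
\end{definition}

In words, once the advantages are divided by $s$, they cannot more than double any nonnegative local statistic relative to pure guessing. Rescaling $\delta$ rescales $s$ by the same factor. If teams have size at most $k$ and every two agents share a team, then $s=\Theta_k(\|\delta\|_2)$ (Lemma~\ref{lem:strength}).

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is $c_k>0$ such that the following holds for every design with teams of size at most $k$ and every jury, where $s$ is the strength.
\begin{enumerate}
\item[(i)] If $s\le c_k$, then every optimal deterministic strategy is local, depends on at most $k2^{k-1}$ agents, and has guarantee at most $\frac12+k^2\max_i\delta_i$.
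\item[(ii)] Some deterministic strategy has guarantee at least $1-4s^{-1/(k+2)}$.
\end{enumerate}
\end{theorem}

The constants do not depend on the number of agents or on how the teams overlap. A bounded gain is still possible in case (i): three equally accurate jurors who share a team can take a majority vote. But a deterministic strategy cannot profit from many agents unless the strength is within a constant factor of what guarantees $99\%$ accuracy.

\paragraph{Pairs.}
Let $G$ be a graph on $[n]$ with at least one edge. The \vocab{pair design} of $G$ consists of its edges and all singletons. Two graph parameters govern it.
\begin{itemize}
\item $\vartheta$ is the Lov\'asz number of the complement of $G$ \citep{lovasz}. It is the minimum of $\max_i\langle u,u_i\rangle^{-2}$ over unit vectors $u,u_1,\dots,u_n$ with $u_i\perp u_j$ for every edge $ij$. It lies between the clique number and the chromatic number of $G$.
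\item $\rho$ is the largest number for which there are random signs $\sigma_1,\dots,\sigma_n$ with $\EE[\sigma_i\sigma_j]=-\rho$ on every edge. Equivalently, $(1+\rho)/2$ is the largest $p$ such that some random cut contains each edge with probability exactly $p$.
\end{itemize}
Standard results give $\rho=\Theta(1/\vartheta)$; see \eqref{eq:rho}.

\begin{theorem}\label{thm:pairs}
There is an absolute constant $c>0$ such that the following holds for every pair design and every jury whose advantages all equal $\gamma$.
\begin{enumerate}
\item[(i)] If $\gamma\le c/\sqrt\vartheta$, then every reliable deterministic strategy depends on at most four agents and has accuracy exactly $(1+\gamma)/2$ in every consistent setting. If $\gamma\ge2/\sqrt\vartheta$, then a weighted majority vote guarantees complementarity.
\item[(ii)] Some possibly randomized strategy guarantees complementarity if and only if $\gamma>\rho$. If $\gamma<\rho$, then every reliable strategy has accuracy exactly $(1+\gamma)/2$ in every consistent setting.
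\end{enumerate}
\end{theorem}

Below the respective thresholds, a strategy that beats the agents in one consistent setting is therefore worse than all of them in another. For a complete graph with $n$ odd, $\vartheta=n$ and $\rho=1/n$, the latter because $(\sum_i\sigma_i)^2\ge1$ with equality for a random near-even split. Thus three pairwise independent jurors can be sure of beating one exactly when their accuracy exceeds $2/3$. Jurors of accuracy $51\%$ can do so, for odd $n$, exactly when $n\ge51$.

\paragraph{Arbitrary predictions.}
We now leave juries and define what it means to defer to teams. Let $q_T(x_T)=\Pr[Y=1\mid P_T=x_T]$, with $q_T=\frac12$ on profiles of probability zero. Team $T$ recommends the label that $q_T$ favors.

\begin{definition}
A \vocab{deferral plan} consists of weights $w_T(x_T)\ge0$ with $\sum_Tw_T(x_T)\ge1$ for all $x\in\Omega$. Its \vocab{cost} is $\sum_T\EE[w_T\min\{q_T,1-q_T\}]$, with the functions evaluated at $P_T$. A strategy $\CC$ \vocab{follows} the plan if each $w_T$ splits as $u_T+v_T$, with $u_T,v_T$ nonnegative functions of $x_T$, such that
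\begin{gather}
\CC\le\textstyle\sum_Tu_T\quad\text{and}\quad1-\CC\le\sum_Tv_T,\label{eq:follow1}\\
u_T=0\text{ where }q_T<\tfrac12\quad\text{and}\quad v_T=0\text{ where }q_T>\tfrac12.\label{eq:follow2}
\end{gather}
\end{definition}

One can think of $w_T$ as the extent to which team $T$ volunteers for a case, after seeing only its own predictions. Every case must be covered, the output must be backed by volunteers, and the cost adds up the volunteers' mistakes. A team that is certain can volunteer at no cost, which is the exception in the theorem of \citet{pgk}.

A design is \vocab{acyclic} if its teams can be listed as $T_1,\dots,T_m$ so that, for each $j>1$, the set $T_j\cap(T_1\cup\dots\cup T_{j-1})$ lies in a single earlier team. Singletons form an acyclic design, as do the edges of a tree.

\begin{theorem}\label{thm:acyclic}
Let $\HH$ be any design.
\begin{enumerate}
\item[(i)] If $\HH$ is acyclic, then in every setting the optimal guarantee is one minus the minimum cost of a deferral plan. The optimal strategies are exactly those that follow a plan of minimum cost.
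\item[(ii)] If $\HH$ is not acyclic, then for every $\epsilon>0$ there is a setting in which every team has accuracy at most $\frac12+\epsilon$ and every deferral plan costs at least $\frac12-\epsilon$, yet rounding a weighted average of the predictions has guarantee $1$.
\end{enumerate}
\end{theorem}

\section{Implications for Human-AI Collaboration}\label{sec:discussion}

We first review what earlier work guarantees from partial knowledge of a joint distribution. We then consider what the theorems say about evaluating humans and algorithms.

\subsection{Guarantees from Partial Information}

\paragraph{Knowing Each Agent: Calibration, Robust Aggregation.}
Besides \citet{pgk}, the closest work is that of \citet{oil}. They assume that each information source's joint distribution with the state is known. With two states and two actions, they prove that using the best source alone is optimal in the worst case, and uniquely so under mild conditions. This settles designs with disjoint teams; our concern is teams that overlap. \citet{arieli} give conditions under which a random dictator is optimal for symmetric sources. \citet{guo} study a different kind of partial knowledge, in which the full joint distribution of the forecasts is known and the label is constrained only by calibration. They compute the best guarantee by linear programming and show that it can exceed that of the best expert.

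\paragraph{Knowing Small Marginals: Minimax Classification.}
Our optimization problem is not new. \citet{eban} and \citet{rft} study worst-case classification from low-order marginals, with the aim of finding tractable surrogates and approximations. The former work also exploits tree structure. That acyclic hypergraphs are the ones on which compatible marginals can always be glued together goes back to \citet{vorobev}; see also \citet{bfmy}. Theorem~\ref{thm:acyclic}(i) is a short application of the dual form of this fact. Its contribution is the description of all optimal strategies, together with the converse in part (ii).

\paragraph{Knowing Limited Independence: Juries, Pseudorandomness.}
\citet{ladha} used second moments to obtain jury theorems for correlated votes. When every two agents share a team, this kind of argument gives a better rate than Theorem~\ref{thm:main}(ii), and we use it for the positive half of Theorem~\ref{thm:pairs}(i). The point of Theorem~\ref{thm:main}(ii) is that it matches part (i) for every design. \citet{kaniovski} showed that pairwise correlations do not determine the accuracy of majority vote. Bounding a given function under limited independence by sandwiching it between polynomials is due to \citet{bazzi} and \citet{bgp}. Fourier methods were brought to dictatorship theorems by \citet{kalai}. Our lower bounds apply to all deterministic strategies, and in Theorem~\ref{thm:pairs}(ii) to all strategies. To our knowledge, the thresholds in Theorems~\ref{thm:main} and~\ref{thm:pairs} are new.

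\subsection{Evaluating Humans and Algorithms}

Which agents are tested together can matter more than how many tests are run. Suppose that every human is evaluated with every model, but no two humans and no two models are evaluated together. The graph is bipartite, so $\rho=1$. If the results are those of an equally accurate jury, then no strategy guarantees complementarity, although every study found independent errors. By contrast, a single odd cycle has $\rho<1$, and so suffices for accurate enough jurors.

Determinism also has a price. Suppose that arbitrarily many jurors of small advantage $\gamma$ are available. The fewest pair evaluations that allow a guarantee of complementarity is $\Theta(\gamma^{-2})$ for randomized strategies and $\Theta(\gamma^{-4})$ for deterministic ones. Complete graphs give the upper bounds. The lower bounds follow from Theorem~\ref{thm:pairs}, since a graph of chromatic number $\chi\ge\vartheta$ has at least $\binom\chi2$ edges.

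\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

\paragraph{Certificates for guarantees.}
Identify a setting with the two measures $\mu_y(x)=\Pr[Y=y,P=x]$ on $\Omega$. The error of $\CC$ is $\langle\mu_0,\CC\rangle+\langle\mu_1,1-\CC\rangle$. The consistent settings are exactly the pairs of nonnegative measures with the same team marginals as $\mu_0$ and $\mu_1$. Calibration is automatic because each agent lies in a team. The two measures can be varied separately, and linear programming duality for each gives
\begin{equation}\label{eq:dual}
1-\guar(\CC)=\min\bigl\{\langle\mu_0,U\rangle+\langle\mu_1,V\rangle:\ U,V\text{ local},\ U\ge\CC,\ V\ge1-\CC\bigr\}.
\end{equation}
For a jury, put $\adv(\CC)=2\guar(\CC)-1$ and $L=1-V$. Then \eqref{eq:dual} becomes
\begin{equation}\label{eq:sandwich}
\adv(\CC)=\max\bigl\{L(\delta)-U(-\delta):\ L,U\text{ local},\ L\le\CC\le U\bigr\}.
\end{equation}
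A local strategy has the same accuracy in all consistent settings, and $\adv(\CC)=\CC(\delta)-\CC(-\delta)$. The local functions of the votes are the span of the monomials $\prod_{i\in A}x_i$ with $A$ contained in a team.

We describe a setting consistent with a jury by the distributions $\pi_+$ and $\pi_-$ of the votes given $Y=1$ and $Y=0$. The best accuracy in that setting is $(1+d_{\rm TV}(\pi_+,\pi_-))/2$, where $d_{\rm TV}$ is total variation distance. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\max_\CC\adv(\CC)=\min_{(\pi_+,\pi_-)\text{ consistent}}d_{\rm TV}(\pi_+,\pi_-).
\end{equation}

\paragraph{Low-degree polynomials.}
Write $\EE_z$ for expectation under independent votes with means $z$, and let $\|h\|_2=(\EE_0h^2)^{1/2}$ for a function $h$. We use four known facts. The constants $B\ge1$ and $K\ge4$ depend only on $k$.
\begin{enumerate}
\item[(F1)] \emph{Markov's polynomial inequality.} If a univariate polynomial $\phi$ of degree at most $k$ has $|\phi|\le M$ on $[-r,r]$, then $|\phi(t)-\phi(0)|\le k^2M|t|/r$ on that interval.
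\item[(F2)] \emph{Hypercontractivity} \citep[Chapter 10]{odonnell}. If $h$ has degree at most $k$ and $z\in[-\frac12,\frac12]^n$, then $\EE_zh^2\le B^2(\EE_z|h|)^2$.
\item[(F3)] \emph{The theorem of \citet{ks}}, in the form of \citet[Theorem 4.1]{dfh}. If $L$ has degree at most $k$, then some $\{0,1\}$-valued $g$ of degree at most $k$ satisfies $\|L-g\|_2\le K\|\operatorname{dist}(L,\{0,1\})\|_2$.
\item[(F4)] A $\{0,1\}$-valued function of degree at most $k$ on $\{-1,1\}^n$ depends on at most $k2^{k-1}$ variables \citep{ns}. Its coefficients are integer multiples of $2^{-k}$, since it has integer coefficients in the variables $(1+x_i)/2$.
\end{enumerate}

\paragraph{Estimating strength.}
The next lemma shows that the special case in the introduction follows from Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:strength}
If teams have size at most $k$, then the strength is well defined and $s\le2B\|\delta\|_2$. If every two agents share a team, then also $s\ge\|\delta\|_2/\sqrt2$.
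\end{lemma}

\begin{proof}
Let $R\ge0$ be local. By (F2), $\|R\|_2\le BR(0)$. For $|t|\le1/(2B\|\delta\|_2)$, Cauchy--Schwarz on the coefficients of $R$ gives
\[
|R(t\delta)-R(0)|\le\|R\|_2\Bigl(\prod_i(1+t^2\delta_i^2)-1\Bigr)^{1/2}\le BR(0)\sqrt2\,|t|\,\|\delta\|_2\le R(0).
\]
So $2B\|\delta\|_2$ satisfies \eqref{eq:strength}, and a smallest admissible value exists by continuity. If every two agents share a team, then the function $R(x)=(\sum_i\delta_ix_i)^2$ on $\{-1,1\}^n$ is local. Its multilinear extension has $R(0)=\|\delta\|_2^2$ and $R(t\delta)\ge t^2\|\delta\|_2^4$. Take $t=1/s$ in \eqref{eq:strength}.
\end{proof}

\subsection{Main Proof}

Fix a design with teams of size at most $k$, and a jury of strength $s$. We prove one proposition for each part of Theorem~\ref{thm:main}. Set
\[
c_k=\frac1{k^22^{k+5}KB^3}.
\]

\begin{proposition}\label{prop:weak}
Suppose $s\le c_k$. If a deterministic strategy $f$ is not local and $\adv(f)\ge0$, then some local deterministic strategy $g$ has $\adv(g)>\adv(f)$.
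\end{proposition}

\begin{proof}
Let $L\le f\le U$ attain the maximum in \eqref{eq:sandwich}. Put $R=U-L\ge0$ and $\epsilon=R(0)$. We have $\epsilon>0$, since otherwise $f=L$ would be local. Let $I=[-1/s,1/s]$, which contains $\pm1$. For $t\in I$, we have $t\delta\in[-\frac12,\frac12]^n$ and $0\le R(t\delta)\le2\epsilon$.

\emph{Step 1: the gap is small.}
For $t\in I$, we have $L(t\delta)\le1$ and $U(t\delta)\ge0$. They differ by at most $2\epsilon$, so both are at most $1+2\epsilon$ in absolute value. Both are polynomials in $t$ of degree at most $k$. By (F1),
\[
0\le L(\delta)-U(-\delta)\le-\epsilon+2k^2s(1+2\epsilon).
\]
Since $4k^2s\le\frac12$, this gives $\epsilon\le4k^2s$. By the choice of $c_k$,
\begin{equation}\label{eq:small}
4\epsilon\le KB\epsilon<\min\Bigl\{2^{-k},\frac1{4B^2}\Bigr\}.
\end{equation}

\emph{Step 2: a nearby local strategy.}
Pointwise, $\operatorname{dist}(L,\{0,1\})\le f-L\le R$. Also $\|R\|_2\le B\epsilon$ by (F2). So (F3) gives a $\{0,1\}$-valued $g$ of degree at most $k$ with $\|L-g\|_2\le KB\epsilon$. A monomial present in $g$ and absent from $L$ would force $\|L-g\|_2\ge2^{-k}$ by (F4), contradicting \eqref{eq:small}. Hence $g$ is local.

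\emph{Step 3: the same $g$ stays close throughout $I$.}
Let $h=L-g$ and $m(t)=\EE_{t\delta}|h|$. If $|h(x)|\le\frac12$, then $g(x)$ is a nearest integer to $L(x)$, so $|h(x)|\le f(x)-L(x)\le R(x)$. Otherwise $|h(x)|\le2h(x)^2$. Thus $|h|\le R+2h^2$ everywhere, and (F2) gives
\[
m(t)\le2\epsilon+2B^2m(t)^2\qquad(t\in I).
\]
(A similar self-improving estimate, for one fixed measure, is Claim 4.3 of \citealp{dfh}.) Whenever $m(t)\le1/(4B^2)$, it follows that $m(t)\le4\epsilon<1/(4B^2)$. In particular, $m$ never equals $1/(4B^2)$ on $I$. It is continuous, and $m(0)\le KB\epsilon<1/(4B^2)$. Therefore $m(t)\le4\epsilon$ on all of $I$.

\emph{Step 4: departing from $g$ loses.}
Let $h'=U-g=h+R$. On $I$ we now have $|h(t\delta)|\le4\epsilon$ and $|h'(t\delta)|\le6\epsilon$. Applying (F1) to both,
\[
\adv(f)-\adv(g)=h(\delta)-h'(-\delta)\le h(0)-h'(0)+10k^2s\epsilon=-\epsilon(1-10k^2s)<0.\qedhere
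\]
\end{proof}

For the second part, we start from a consistent setting in which the label is hard to predict and use it to bound every nonnegative local function.

\begin{proposition}\label{prop:strong}
Let $\eta=1-\max_\CC\guar(\CC)$, where randomized strategies are allowed. If $\eta>0$, then $s\le(2/\eta)^{k+2}$.
\end{proposition}

\begin{proof}
By \eqref{eq:minimax}, some consistent pair has $\sum_x\min\{\pi_+(x),\pi_-(x)\}=2\eta$. So there is a probability distribution $\nu$ with $\pi_+\ge2\eta\nu$ and $\pi_-\ge2\eta\nu$.

Call a random vector $W\in\mathbb R^n$ \emph{null} if $\EE\prod_{i\in A}W_i=0$ for every nonempty set $A$ contained in a team. Then $\EE R(W)=R(0)$ for every local $R$, viewed as a multilinear polynomial. Scalar multiples of null vectors are null, and expanding the product shows that sums of independent null vectors are null. By consistency, $X-\delta$ is null for $X\sim\pi_+$, and $X+\delta$ is null for $X\sim\pi_-$.

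Let $d=\lfloor k/2\rfloor$. Draw independent vote vectors $X^1,\dots,X^{d+1},\tilde X^1,\dots,\tilde X^{d+1}$, with $X^1\sim\pi_-$ and all others from $\pi_+$. For $1\le j\le d+1$, the vector
\[
W_j=2\delta+\sum_{l=1}^j(X^l-\tilde X^l)=(X^1+\delta)+\sum_{l=2}^j(X^l-\delta)-\sum_{l=1}^j(\tilde X^l-\delta)
\]
is null. Its entries are at most $2+2j\le k+4$ in absolute value.

Fix a local $R\ge0$ and a number $a$ with $|a|\le1/(k+4)$. Then $aW_j\in[-1,1]^n$, where the multilinear extension of $R$ is nonnegative. Let $Z^1,Z^2,\dots$ be independent, each the difference of two independent samples from $\nu$. For integers $j\ge0$, define
\[
\psi(j)=\EE\,R\bigl(2a\delta+a(Z^1+\dots+Z^j)\bigr).
\]
The joint distribution of the $2j$ vote vectors in $W_j$ dominates $(2\eta)^{2j}\nu^{\otimes2j}$. Hence
\begin{equation}\label{eq:psi}
0\le(2\eta)^{2j}\psi(j)\le\EE R(aW_j)=R(0)\qquad(1\le j\le d+1).
\end{equation}

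We want to bound $\psi(0)=R(2a\delta)$, and we do so by extrapolation. The function $\psi$ is a fixed linear combination of the moments $\EE\prod_{i\in A}(Z^1_i+\dots+Z^j_i)$ with $|A|\le k$. Such a moment is a sum over partitions of $A$. A partition into blocks $A_1,\dots,A_b$ contributes
\[
j(j-1)\cdots(j-b+1)\prod_{r=1}^b\EE\prod_{i\in A_r}Z^1_i.
\]
This vanishes if some block is a singleton, because $\EE Z^1=0$. So $\psi$ is a polynomial in $j$ of degree at most $d$, and its $(d+1)$st difference is zero. Using \eqref{eq:psi} and $2\eta\le1$,
\[
R(2a\delta)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}j\psi(j)\le2^{d+1}(2\eta)^{-2(d+1)}R(0)\le\eta^{-(k+2)}R(0).
\]

We have shown that $0\le R(t\delta)\le\eta^{-(k+2)}R(0)$ for $|t|\le2/(k+4)$. On this interval, (F1) and the inequality $k^2(k+4)\le2^{k+3}$ for integers $k\ge1$ give
\[
R(t\delta)\le R(0)\bigl(1+(2/\eta)^{k+2}|t|\bigr).
\]
The number $(2/\eta)^{k+2}$ is at least $(k+4)/2$, and hence at least $2\max_i\delta_i$. It therefore satisfies the definition of strength, apart from minimality.
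\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constant strategies have advantage $0$. So if $s\le c_k$, every optimal deterministic strategy $f$ is local by Proposition~\ref{prop:weak}. By (F4) it depends on at most $k2^{k-1}$ agents. Since $0\le f(t\delta)\le1$ for $|t|\le1/\max_i\delta_i$, (F1) gives $\adv(f)=f(\delta)-f(-\delta)\le2k^2\max_i\delta_i$. This proves (i).

By Proposition~\ref{prop:strong}, an optimal strategy $\CC$ has error at most $2s^{-1/(k+2)}$ in every consistent setting. Let $f$ be the indicator of $\CC\ge\frac12$. Then $f\le2\CC$ and $1-f\le2(1-\CC)$, so the error of $f$ is at most twice that of $\CC$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}

\citet{kms} show that $1/(\vartheta-1)$ is the largest $r$ for which there are unit vectors with $\langle v_i,v_j\rangle=-r$ on every edge. Random signs are unit vectors in $L^2$. Conversely, rounding by a random hyperplane \citep{gw} turns inner product $-r$ into sign correlation $-\frac2\pi\arcsin r$. Therefore
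\begin{equation}\label{eq:rho}
\frac2{\pi(\vartheta-1)}\le\rho\le\frac1{\vartheta-1}.
\end{equation}
Fix random signs $\sigma$ attaining $\rho$. After multiplying them by a common independent fair sign, we may assume $\EE\sigma=0$. Write $\one$ for the all-ones vector, so that $\delta=\gamma\one$.

\paragraph{Deterministic strategies below the threshold.}
Let $R\ge0$ be local, and write $R(t\one)=R(0)+at+bt^2$. All quadratic monomials of $R$ are edges, so $0\le\EE R(\sigma)=R(0)-\rho b$. Nonnegativity at $t=\pm\sqrt\rho$ then gives $|a|\sqrt\rho\le R(0)+\rho b\le2R(0)$. Hence
\[
R(t\one)\le R(0)\bigl(1+|t|/\sqrt\rho\bigr)^2\le2R(0)\qquad\text{for }|t|\le0.4\sqrt\rho.
\]
By \eqref{eq:rho}, $s\le2.5\gamma/\sqrt\rho\le4\gamma\sqrt\vartheta$. Take $c=c_2/4$, so that Proposition~\ref{prop:weak} applies when $\gamma\le c/\sqrt\vartheta$.

For any local strategy $g$, the function $g(x)-g(-x)$ is linear. So $\adv(g)=\gamma(g(\one)-g(-\one))\le\gamma$. A reliable deterministic $f$ has $\adv(f)\ge\gamma$, so no local strategy is strictly better. By Proposition~\ref{prop:weak}, $f$ is itself local, and $\adv(f)=\gamma$. Its accuracy is thus $(1+\gamma)/2$ in every consistent setting. By (F4), it depends on at most four agents.

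\paragraph{Deterministic strategies above the threshold.}
Let $\mathcal K$ be the compact convex set of positive semidefinite matrices with unit diagonal and zeros on the edges of $G$. Write $\Sigma\in\mathcal K$ as the Gram matrix of vectors $u_i$, and let $v$ be the point of their convex hull nearest the origin. If $v\ne0$, then $\langle v/\|v\|,u_i\rangle\ge\|v\|$ for all $i$, so $\|v\|^2\le1/\vartheta$. Thus for each $\Sigma\in\mathcal K$ some probability vector $w$ has $w^\top\Sigma w\le1/\vartheta$. This expression is convex in $w$ and linear in $\Sigma$. By the minimax theorem, a single $w$ works for all $\Sigma\in\mathcal K$.

In any consistent setting, the covariance matrix of $X$ given either label lies in $(1-\gamma^2)\mathcal K$. So, given the label, $(2Y-1)\sum_iw_iX_i$ has mean $\gamma$ and variance at most $(1-\gamma^2)/\vartheta$. By Cantelli's inequality, the weighted majority vote errs or ties with probability at most
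\[
\frac{1-\gamma^2}{1-\gamma^2+\vartheta\gamma^2}.
\]
This is less than $(1-\gamma)/2$ exactly when $\vartheta\gamma^2>(1+\gamma)^2$, which holds if $\gamma\ge2/\sqrt\vartheta$. This completes (i).

\paragraph{Randomized strategies.}
Suppose $\gamma\le\rho$. Let $\nu$ be the distribution that draws $\sigma$ with probability $\gamma/\rho$, and uniform signs otherwise. It has mean zero and correlation $-\gamma$ on every edge. Writing $D_x$ for the point mass at $x$, set
\begin{equation}\label{eq:world}
\pi_\pm=\gamma D_{\pm\one}+(1-\gamma)\nu.
\end{equation}
The votes have means $\pm\gamma$, and on each edge $\EE[X_iX_j]=\gamma-(1-\gamma)\gamma=\gamma^2$. These moments determine the distribution on each team, so this setting $S^*$ is consistent. It has $d_{\rm TV}(\pi_+,\pi_-)=\gamma$, so no strategy exceeds accuracy $(1+\gamma)/2$ in $S^*$.

If $\gamma<\rho$, then $S^*$ has full support. For any consistent $S'$, the setting $S''=S^*+\lambda(S^*-S')$ is then consistent for small $\lambda>0$. A reliable strategy has accuracy at least $(1+\gamma)/2$ in $S'$ and in $S''$. It has at most this accuracy in $S^*$, which is a mixture of the two with positive weights. So equality holds in $S'$.

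Conversely, suppose that no strategy guarantees complementarity. By \eqref{eq:minimax}, some consistent pair has $\tau=d_{\rm TV}(\pi_+,\pi_-)\le\gamma$. Write $\pi_\pm=\tau\alpha_\pm+(1-\tau)\nu$ for probability distributions $\alpha_+,\alpha_-,\nu$. For every $i$,
\[
2\gamma=\EE_{\pi_+}X_i-\EE_{\pi_-}X_i=\tau(\EE_{\alpha_+}X_i-\EE_{\alpha_-}X_i)\le2\tau.
\]
Hence $\tau=\gamma$ and $\alpha_\pm=D_{\pm\one}$, so the pair has the form \eqref{eq:world}. On each edge, $\gamma^2=\gamma+(1-\gamma)\EE_\nu[X_iX_j]$. This gives $\EE_\nu[X_iX_j]=-\gamma$, and so $\gamma\le\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:acyclic}}

We use the following standard variable-elimination fact.

\begin{lemma}\label{lem:eliminate}
If $\HH$ is acyclic, then every nonnegative local function on $\Omega$ can be written as $\sum_Tf_T(x_T)$ with every $f_T\ge0$.
\end{lemma}

\begin{proof}
Use induction on the number $m$ of teams; the case $m=1$ is immediate. Write $F=\sum_jf_{T_j}\ge0$. Let $A$ be the set of agents of $T_m$ that lie in earlier teams, and let $g(x_A)$ be the minimum of $f_{T_m}$ over its remaining coordinates. Then $f_{T_m}-g\ge0$. The function $g+\sum_{j<m}f_{T_j}$ is the minimum of $F$ over those same coordinates, so it is nonnegative. It is local for $T_1,\dots,T_{m-1}$, because $A$ lies in one of these teams. Apply the induction hypothesis to it.
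\end{proof}

\paragraph{Acyclic designs.}
For nonnegative $u_T,v_T$, put $U=\sum_Tu_T$ and $V=\sum_Tv_T$. Then
\begin{equation}\label{eq:cost}
\langle\mu_0,U\rangle+\langle\mu_1,V\rangle=\sum_T\EE[u_T(1-q_T)+v_Tq_T]\ge\sum_T\EE[(u_T+v_T)\min\{q_T,1-q_T\}],
\end{equation}
with equality exactly when \eqref{eq:follow2} holds. By \eqref{eq:dual}, a strategy that follows a plan therefore has worst-case error at most the plan's cost. Every plan is followed by some strategy: split its weights as in \eqref{eq:follow2}, and take $\CC=\min\{1,U\}$.

Conversely, given any $\CC$, take $U,V$ attaining \eqref{eq:dual}. Both are nonnegative, so Lemma~\ref{lem:eliminate} decomposes them into nonnegative $u_T,v_T$ satisfying \eqref{eq:follow1}. Since $U+V\ge1$, the weights $u_T+v_T$ form a plan. By \eqref{eq:cost}, its cost is at most $1-\guar(\CC)$. So the minimum worst-case error equals the minimum cost. If $\CC$ is optimal, then this plan has minimum cost and \eqref{eq:cost} is an equality, so $\CC$ follows it. This proves (i).

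\paragraph{Other designs.}
Call two agents adjacent if they share a team. By \citet{bfmy}, a design that is not acyclic has at least one of the following:
\begin{enumerate}
\item[(a)] a set of $r\ge3$ pairwise adjacent agents that lies in no team;
\item[(b)] a chordless cycle of agents $i_1,\dots,i_\ell$ with $\ell\ge4$. In this case set $r=3$.
\end{enumerate}

Our example is an election decided by one ballot. Take $r$ precincts of sizes $N_1,\dots,N_r\ge N$, with odd total $M$. Let $Y$ be uniform. Draw $M$ ballots in $\{-1,1\}$ uniformly subject to their sum being $2Y-1$, and let $Z_j$ be the sum in precinct $j$. In case (a), the $j$th agent of the set sees precinct $j$. In case (b), agents $i_1$ and $i_2$ see precincts $1$ and $2$ respectively, and $i_3,\dots,i_\ell$ see precinct $3$. All other agents see nothing. Each agent predicts its posterior probability of $Y=1$. In both cases, every team misses a whole precinct.

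Consider an observer who sees all but $u$ ballots and finds that they sum to $z$. With $b=(u+1-z)/2$, the posterior is
\begin{equation}\label{eq:posterior}
\frac{\binom ub}{\binom ub+\binom u{b-1}}=\frac12+\frac z{2(u+1)}.
\end{equation}
The total has square $1$, so distinct ballots have correlation $-1/M$. It follows that $\EE z^2=(M-u)(u+1)/M\le u+1$. By \eqref{eq:posterior}, every team has $\EE|q_T-\frac12|\le1/(2\sqrt N)$, and hence accuracy at most $\frac12+1/(2\sqrt N)$. Every plan costs at least
\[
\EE\min_T\min\{q_T,1-q_T\}\ge\frac12-\sum_T\EE\bigl|q_T-\tfrac12\bigr|\ge\frac12-\frac{|\HH|}{2\sqrt N}.
\]
Both bounds are within $\epsilon$ of $\frac12$ for large $N$.

Choose one agent for each precinct, and relabel these agents $1,\dots,r$. By \eqref{eq:posterior},
\[
Z_j=(M-N_j+1)(2P_j-1).
\]
Use this formula to define $Z_j$ in any consistent setting. We claim that each triple $(Y,Z_j,Z_l)$ keeps its original distribution. In case (a), the two agents share a team. In case (b), consecutive agents on the cycle share a team. This forces $P_{i_3}=\dots=P_{i_\ell}$ almost surely, and the pairs $i_1i_2$, $i_2i_3$ and $i_\ell i_1$ then give the claim. Consequently,
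\[
\EE\bigl[(Z_1+\dots+Z_r-(2Y-1))^2\bigr]=0
\]
in every consistent setting, since each term of the expanded square is determined by one such triple. Rounding the average of $P_1,\dots,P_r$ with weights proportional to $M-N_j+1$ therefore returns $Y$ almost surely. This proves (ii). \qed

\paragraph{Recovering the original theorem.}
Let $\CC:[0,1]^n\to\{0,1\}$ be at least as accurate as the worst agent in every setting. Take a finite set $A\subset(0,1)$ containing $\frac14,\frac12,\frac34$. Let all agents make the same calibrated prediction, uniform on $A$, and let $\eta$ be their common error. Use the design of singletons.

Every plan has $\sum_i\min_{a\in A}w_i(a)\ge1$. So its cost is at least $\eta$, with equality only if the $w_i$ are constants $\lambda_i$ summing to $1$. By Theorem~\ref{thm:acyclic}(i), $\CC$ is optimal on $A^n$ and follows such a plan. Both inequalities in \eqref{eq:follow1} are then equalities. Thus $\CC(p)=\sum_iu_i(p_i)$, where $u_i$ takes values in $[0,\lambda_i]$, equals $0$ below $\frac12$, and equals $\lambda_i$ above $\frac12$.

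Setting $p_i=\frac34$ and all other predictions to $\frac14$ shows that $\lambda_i\in\{0,1\}$. So on $A^n$, the strategy follows one agent and breaks that agent's ties in one fixed way. The agent and the tie-break are determined by $\CC$ on $\{\frac14,\frac12,\frac34\}^n$, so they do not depend on $A$. This is Theorem 1 of \citet{pgk}.

\section{Conclusion}

The No Free Lunch phenomenon survives a good deal of joint information. For a weak jury evaluated in teams of bounded size, the best deterministic guarantee comes from a bounded number of agents, even though every evaluation shows independence. This remains so until the jury is within a constant factor of the strength that guarantees high accuracy. For general finite-valued predictions, acyclic designs are exactly those in which every optimal guarantee comes from deferral.

\paragraph{Open Problems.}
We have not optimized the constants in Theorem~\ref{thm:main}, and we do not know whether an optimal deterministic strategy for a weak jury ever needs exponentially many agents in $k$. The randomized threshold is determined here only for equally accurate jurors evaluated in pairs. We have also treated each evaluation as exact. With a limited number of labeled cases, a designer must trade the size and overlap of teams against sampling error, and it would be useful to know which designs do this best.

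\end{document}
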